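# INSTANCE OPTIMALITY OF MEAN-VALUE MARKING WITH RECOVERY INDICATORS FOR CONVEX ELLIPTIC OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean-value, or equidistribution, rule refines every element whose squared error indicator is at least the average. We prove that this rule is instance optimal: on each mesh it generates, the error plus oscillation is within a constant factor of the smallest value attainable with a fixed fraction of the elements. We treat control constrained linear elliptic problems with a strongly convex control cost and a convex tracking term with Lipschitz derivative. Piecewise linear states and piecewise constant controls live on separate bisection meshes, and the indicators are recovery indicators supplemented by element terms. The result needs no fine initial mesh, convexity of the domain or condition on the active set, and it appears to be new even for the Poisson equation. It persists when small unmarked elements away from the marked ones are coarsened by one level per step. The average may be multiplied by any fixed $\theta\in(0,1]$, but not by a factor that tends to zero. Without coarsening the loop converges, linearly if $\theta<1$. With coarsening we prove convergence only for small $\theta$.

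*Mathematics subject classification:* 49J20, 65N30, 65N50.

*Key words:* Optimal control, Adaptive finite elements, Equidistribution, Recovery operator, Coarsening, Instance optimality.

## 1. Introduction

Adaptive finite element methods are a standard tool for optimal control problems (see, e.g., [17, 19, 21]). Many codes select elements by the equidistribution principle, which goes back to [1]: elements whose squared indicator exceeds the average are refined, and the others may be coarsened. Chen, Fu, Liu, Dai and Wei [9], following [19], use this rule with recovery indicators and with separate meshes for the state and the control. They prove asymptotic exactness of the indicators for regular solutions on uniform meshes, and they observe large savings on adaptive meshes. Whether the rule always produces good meshes is left open.

Plain convergence is known for a wide class of marking rules that includes equidistribution (see [22], and [18] for control problems). Optimal rates have been obtained for other rules. For the bulk criterion of [14] they were proved with a separate coarsening routine in [2], and without it for small bulk parameters in [6, 7, 24]. Recovery indicators are covered by [4, 6], and control problems with variational discretization on fine initial meshes by [15]. Recently, Diening and Storn [13] admitted every bulk parameter below one, and Li [20] proved optimal rates for maximum marking, with a logarithmic factor when marked elements are bisected once. The stronger property of instance optimality was established in [12] for a modified maximum rule in two dimensions. We know of no optimality result for the mean-value rule.

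The difficulty is that this rule does not limit the number of marked elements. On a mesh with $N$ elements, its threshold can be $N$ times smaller than the largest squared indicator. Pollution from a few unresolved elements might therefore cause a fixed fraction of the mesh to be refined in every step.

We consider the problem

$$\min_{u\in L^2(\Omega)}\Big\{g(y)+\int_\Omega\big(j(u)-u_0u\big)\Big\}, \tag{1.1}$$

$$-\operatorname{div}(A\nabla y)+a_0y=f+u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega, \tag{1.2}$$

on a bounded polyhedral Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$. The following assumptions hold throughout.

- The matrix $A$ is symmetric, uniformly positive definite and Lipschitz continuous, $0\le a_0\in L^\infty(\Omega)$, and $f\in L^2(\Omega)$.
- The functional $g$ is convex on $L^2(\Omega)$, and $g'$ is Lipschitz continuous.
- The function $j:\mathbb R\to(-\infty,\infty]$ is proper and lower semicontinuous, and $j(t)-\alpha t^2/2$ is convex for some $\alpha>0$. Pointwise constraints are imposed through the value $+\infty$.
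- $u_0\in H^\nu(\Omega)$ for some $0<\nu<1/2$. This allows jumps across interfaces, as in the examples of [9].

We write $\|\cdot\|_D$ for the norm of $L^2(D)$, omitting $D=\Omega$, and $|\cdot|_{\nu,D}$ for the Slobodeckij seminorm. The $\ell^r$ norm of a vector is $|\cdot|_r$. Constants $c,C$, and those implied by $\simeq$, depend only on the coarsest mesh, $A$, $a_0$, $\alpha$, $\nu$, the Lipschitz constant of $g'$ and the constants of the recovery operator. They do not depend on $f$ or $u_0$.

In this paper we prove that the mean-value rule is instance optimal for (1.1)–(1.2), with or without a restricted coarsening step. The main tool is a concentration estimate. Suppose that the estimator on a mesh is much larger than on some competing mesh. Then, outside a fixed set determined by the competitor, almost all of it sits on very few elements. The comparison lemma of [13] is the closest earlier result of this kind. Here both the number of exceptional elements and the remainder decay like a power of the error ratio, so the unnecessary refinements can be summed over arbitrarily many steps.

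Our algorithm differs from that of [9] in four respects besides the restrictions on coarsening. It uses bisection, takes one average over both meshes, applies the recovery to the control before the pointwise projection, and adds element terms to the indicators. Some such terms are necessary, since a recovery indicator vanishes when the load is orthogonal to the finite element space.

Section 2 describes the discretization and the algorithm. Section 3 contains the concentration estimate, and Section 4 the optimality theorems. Section 5 shows by an example that the threshold cannot be of lower order than the mean. Section 6 discusses what remains open.

## 2. Finite Element Methods and the Adaptive Algorithm

Set $a(y,v)=\int_\Omega (A\nabla y\cdot\nabla v+a_0yv)$ and $\|v\|_a^2=a(v,v)$. The function $\Psi=(\partial j)^{-1}$ is defined on $\mathbb R$ and satisfies

$$(t-t')\big(\Psi(t)-\Psi(t')\big)\ge\alpha|\Psi(t)-\Psi(t')|^2 .$$

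Problem (1.1)–(1.2) has a unique solution, characterized by

$$a(y,v)=(f+u,v),\quad a(v,p)=(g'(y),v)\quad\forall v\in H_0^1(\Omega),\qquad u=\Psi(q),\quad q:=u_0-p. \tag{2.1}$$

For the cost $\frac12\|u-u_0\|^2$ with the constraint $u\ge0$, we have $u=\max(0,q)$, and $u-q$ is the multiplier.

Fix a conforming triangulation $\mathcal T_\circ$ of $\Omega$ that satisfies the matching condition of [25]. The simplices obtained from it by repeated newest vertex bisection form a binary *forest*. A conforming triangulation made of such simplices is called *admissible*. We use three facts from [2, 25].

- **(M1)** Admissible meshes are uniformly shape regular, and the simplices of any one generation form an admissible mesh.
- **(M2)** For $\mathcal M\subset\mathcal T$ there is a coarsest admissible refinement $\operatorname{ref}(\mathcal T,\mathcal M)$ in which all elements of $\mathcal M$ are bisected.
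- **(M3)** Any sequence of such refinements starting from $\mathcal T_\circ$ adds at most $C$ times as many elements as were marked in total.

A *pair* $\mathcal P=(\mathcal T,\mathcal T_U)$ consists of two admissible meshes. We regard it as their disjoint union, each with its own copy of the forest, and put $N(\mathcal P)=\#\mathcal T+\#\mathcal T_U$. The coarsest pair is $\mathcal P_\circ=(\mathcal T_\circ,\mathcal T_\circ)$.

Let $V^h\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T$, with Ritz projection $\Pi$. Let $U^h$ be the piecewise constant space on $\mathcal T_U$, with $L^2$ projection $\pi^c$. Elementwise averaging on $\mathcal T$ is denoted by $\pi$. The discrete solution $(y_h,p_h,u_h)\in V^h\times V^h\times U^h$ satisfies

$$a(y_h,v)=(f+u_h,v),\quad a(v,p_h)=(g'(y_h),v)\quad\forall v\in V^h,\qquad u_h=\Psi(q_h),\quad q_h:=\pi^c(u_0-p_h). \tag{2.2}$$

For an element $e$, let $h_e=|e|^{1/d}$. Let $\omega_e$ be the union of the elements of the same mesh within $l_0$ layers of $e$, where $l_0\ge2$ is fixed. Since $\Omega$ is Lipschitz, these patches are connected through faces.

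The recovery operator $R_h$ maps a piecewise constant function $w$ to a continuous piecewise linear one. We assume that its value at a vertex $z$ is $\sum_e\alpha_{ze}w|_e$, summed over elements within $l_0$ layers of $z$, with $\sum_e\alpha_{ze}=1$ and $\sum_e|\alpha_{ze}|\le C$. This covers nodal averaging, and also the patch recovery of [9, 27] when its least-squares fits are uniformly stable. We put $G_hv=R_h\nabla v$.

Define the jump seminorm by $J_e(w)^2=h_e\|[w]\|^2_{\partial e\cap\Omega}$. Scaling arguments (cf. [5]) give

$$\sum_eJ_e(w)^2\le C\|w\|^2,\qquad \|R_hw-w\|_e^2+\inf_{c}\|w-c\|_{\omega_e}^2\le C\sum_{e'\subset\omega_e}J_{e'}(w)^2. \tag{2.3}$$

Because $R_hw$ is continuous, two elements with a common face satisfy

$$h_e\|[w]\|_{e\cap e'}^2\le C\|R_hw-w\|_{e\cup e'}^2. \tag{2.4}$$

Put $Lv=(\operatorname{div}A)\cdot\nabla v-a_0v$ and $\mu_e=h_e^\nu|u_0|_{\nu,e}$. The indicators are

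$$\eta_e^2=\|G_hy_h-\nabla y_h\|_e^2+\|G_hp_h-\nabla p_h\|_e^2+h_e^2\|f+u_h+Ly_h\|_e^2+h_e^2\|g'(y_h)+Lp_h\|_e^2,\quad e\in\mathcal T,$$

$$\eta_e^2=\|R_hq_h-q_h\|_e^2+h_e^2\|\nabla p_h\|_e^2+\mu_e^2,\quad e\in\mathcal T_U.$$

For $\mathcal X\subset\mathcal P$ we write $\eta(\mathcal X)^2=\sum_{e\in\mathcal X}\eta_e^2$ and $\eta=\eta(\mathcal P)$, and likewise for other families of indicators.

**Algorithm 2.1.** Choose $\theta\in(0,1]$ and a pair $\mathcal P_0$. Let $h_0>0$ be the constant of Lemma 4.1. For $\ell=0,1,\dots$, with $N_\ell=N(\mathcal P_\ell)$:

1. Solve (2.2) on $\mathcal P_\ell$ and compute the indicators and their total $\eta_\ell$. Stop if $\eta_\ell=0$.
2. Mark $\mathcal M_\ell=\{e\in\mathcal P_\ell:\ \eta_e^2\ge\theta\,\eta_\ell^2/N_\ell\}$.
3. Optionally, merge some pairs of sibling elements of $\mathcal P_\ell$ so that the resulting pair $\mathcal P_\ell^-$ is admissible. Merged elements must be unmarked, must share no face with a marked element, and must have a parent of size $h_e\le h_0$.
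4. Set $\mathcal P_{\ell+1}=\operatorname{ref}(\mathcal P_\ell^-,\mathcal M_\ell)$.

The mean-value rule is the case $\theta=1$. If Step 3 is omitted, it involves no parameter.

As in [17], the error includes the multiplier, here through $q$:

$$\mathrm{err}^2=\|y-y_h\|_a^2+\|p-p_h\|_a^2+\|u-u_h\|^2+\|q-q_h\|^2 .$$

With $F_1=f+u+Ly$ and $F_2=g'(y)+Lp$, the squared *total error* is $E(\mathcal P)=\mathrm{err}^2+\mathrm{osc}^2$, where

$$\mathrm{osc}^2=\sum_{e\in\mathcal T}\sum_{i=1}^2h_e^2\|F_i-\pi F_i\|_e^2+\sum_{e\in\mathcal T_U}\Big(h_e^2\|\nabla p-\pi^c\nabla p\|_e^2+\mu_e^2+J_e(\pi^cu_0)^2\Big).$$

The analysis uses quantities built from the exact solution. Let

$$\mathcal A=\|y-\Pi y\|_a^2+\|p-\Pi p\|_a^2+\|q-\pi^cq\|^2,\qquad \bar\eta_e^2=\xi_e^2+\zeta_e^2,$$

where

$$\begin{aligned}
\xi_e^2&=J_e(\nabla\Pi y)^2+J_e(\nabla\Pi p)^2,&\zeta_e^2&=h_e^2\big(\|F_1\|_e^2+\|F_2\|_e^2\big),&&e\in\mathcal T,\\
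\xi_e^2&=J_e(\pi^cq)^2,&\zeta_e^2&=h_e^2\|\nabla p\|_e^2+\mu_e^2,&&e\in\mathcal T_U.
\end{aligned}$$

The number $\zeta_e$ does not depend on the rest of the mesh, and the children $e_1,e_2$ of $e$ satisfy

$$\zeta_{e_1}^2+\zeta_{e_2}^2\le2^{-2\nu/d}\zeta_e^2. \tag{2.5}$$

Let $\tilde\eta_e$ be $\eta_e$ with each term $\|R_hw-w\|_e$ replaced by $J_e(w)$. By (2.3) and (2.4), $\tilde\eta\simeq\eta$. Finally, put

$$\begin{aligned}
\delta_e^2={}&J_e(\nabla(y_h-\Pi y))^2+J_e(\nabla(p_h-\Pi p))^2+h_e^2\|u_h-u+L(y_h-y)\|_e^2\\
&+h_e^2\|g'(y_h)-g'(y)+L(p_h-p)\|_e^2,&&e\in\mathcal T,\\
\delta_e^2={}&J_e(\pi^c(p_h-p))^2+h_e^2\|\nabla(p_h-p)\|_e^2,&&e\in\mathcal T_U.
\end{aligned}$$

The triangle inequality and (2.3) yield

$$|\tilde\eta_e-\bar\eta_e|\le\delta_e,\qquad\delta\le C\,\mathrm{err},\qquad\eta_e^2\le C\zeta_e^2+C\sum_{e'\subset\omega_e}(\xi_{e'}^2+\delta_{e'}^2). \tag{2.6}$$

Poincaré's inequality gives

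$$J_e(\pi^cv)\le Ch_e\|\nabla v\|_{\omega_e},\qquad\|u_0-\pi^cu_0\|_e\le C\mu_e. \tag{2.7}$$

The next lemma follows standard lines (cf. [17, 21]).

**Lemma 2.1.** *On every pair, $\mathrm{err}^2\simeq\mathcal A$ and $\eta^2\simeq\mathcal A+\bar\eta^2\simeq E$.*

*Proof.* Let $S$ be the solution operator of $a(Sv,\cdot)=(v,\cdot)$, and let $S_h=\Pi S$. Define

$$\mathcal H(v)=Sg'(S(f+v)),\qquad\mathcal H_h(v)=\pi^cS_hg'(S_h(f+v)).$$

These maps are Lipschitz continuous gradients of convex functionals on $L^2(\Omega)$ and $U^h$, respectively. The optimality systems read $q+\mathcal H(\Psi(q))=u_0$ and $q_h+\mathcal H_h(\Psi(q_h))=\pi^cu_0$.

Suppose that $q_i+\mathcal H(\Psi(q_i))=r_i$ for $i=1,2$. Testing the difference with $\Psi(q_1)-\Psi(q_2)$ gives $\alpha\|\Psi(q_1)-\Psi(q_2)\|\le\|r_1-r_2\|$, and hence

$$\|q_1-q_2\|\le C\|r_1-r_2\|. \tag{2.8}$$

The same holds for $\mathcal H_h$ on $U^h$.

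Inserting $\pi^cq$ into the discrete equation leaves the residual $\mathcal H_h(\Psi(\pi^cq))-\pi^cp$. Since $S_h(f+u)=\Pi y$ and $S_hg'(y)=\Pi p$, its norm is at most $C\mathcal A^{1/2}$. So (2.8) bounds $\|q-q_h\|$ and $\|u-u_h\|$ by $C\mathcal A^{1/2}$. Moreover,

$$y_h-\Pi y=S_h(u_h-u),\qquad p_h-\Pi p=S_h(g'(y_h)-g'(y)). \tag{2.9}$$

Thus $\mathrm{err}^2\le C\mathcal A$. The bound $\mathcal A\le\mathrm{err}^2$ is immediate.

Inserting $q_h$ into the continuous equation leaves the residual

$$(\pi^cu_0-u_0)+(p_h-\pi^cp_h)+(\mathcal H(u_h)-p_h).$$

The residual upper bound [26] gives $\|S(f+u_h)-y_h\|_a+\|Sg'(y_h)-p_h\|_a\le C\tilde\eta$. Hence all three terms are bounded by $C\eta$, and (2.8) yields $\mathrm{err}\le C\eta$. Together with (2.6), this proves $\eta^2\simeq\mathcal A+\bar\eta^2$.

It remains to compare $\bar\eta$ with $\mathrm{osc}$. From (2.7) and $u_0=q+p$ we get $\mathrm{osc}\le C\bar\eta$. Conversely, the element residual of $\Pi y$ is $F_1-L(y-\Pi y)$, and its flux jump is $(n\cdot An)[\partial_n\Pi y]$; the same holds for $\Pi p$ with $F_2$. The bubble function lower bound [26] therefore gives $\bar\eta(\mathcal T)^2\le C(\mathcal A+\mathrm{osc}^2)$. For $e\in\mathcal T_U$, comparing $p$ with the affine function of the same mean and mean gradient gives

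$$h_e\|\nabla p\|_e\le C\|p-\pi^cp\|_e+Ch_e\|\nabla p-\pi^c\nabla p\|_e .$$

With (2.7) and $p=u_0-q$, we obtain the same bound for $\bar\eta(\mathcal T_U)^2$. □

## 3. Concentration Analysis

In this section we show that the estimator on a poor mesh is carried by few elements. We first bound how far the Ritz projection can spread an error. The argument combines the compressibility of multilevel stiffness matrices, familiar from adaptive wavelet methods [10], with the use of an iteration to transfer decay to an inverse [11].

Fix an admissible mesh $\mathcal T$. Consider the hat functions at interior vertices of all admissible meshes that $\mathcal T$ refines, including $\mathcal T$ itself. Count each function once, index it by $\lambda$, and fix one mesh in which it occurs. Let $D_\lambda$ be its support, $h_\lambda=\operatorname{diam}D_\lambda$, and $\Sigma_\lambda$ the union of the faces of the simplices forming $D_\lambda$. Let $\varphi_\lambda\in V^h$ be the hat function multiplied by $h_\lambda^{1-d/2}$.

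The stable decomposition theorem for graded bisection grids [8], which uses only a subfamily of these functions, shows that every $v\in V^h$ has a representation

$$v=\sum_\lambda c_\lambda\varphi_\lambda,\qquad|c|_2\le C\|v\|_a. \tag{3.1}$$

**Definition 3.1.** *A family of closed sets $D_\iota$ with sizes $h_\iota\simeq\operatorname{diam}D_\iota$ is locally finite if, for every $H>0$, each ball of radius $H$ meets at most $C$ members with $H/2<h_\iota\le H$. Given such a family and a fixed $C_0\ge1$, define for $h_\iota\le C_0h_\lambda$*

$$B_{\iota\lambda}=\begin{cases}(h_\iota/h_\lambda)^{d/2},&D_\iota\cap\Sigma_\lambda\ne\emptyset,\\(h_\iota/h_\lambda)^{d/2+1},&D_\iota\cap\Sigma_\lambda=\emptyset,\ \ D_\iota\cap D_\lambda\ne\emptyset,\end{cases}$$

*and let all other entries be zero.*

The elements of $\mathcal T$, its vertex stars and the supports $D_\lambda$ are three such families. Indeed, each member consists of boundedly many forest simplices of comparable size, and only boundedly many of those lie near a given point. Every element or star of $\mathcal T$ that meets $D_\lambda$ has size at most $Ch_\lambda$, and we choose $C_0$ accordingly.

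Put

$$r=\frac{2d}{d+1},\qquad|x|_*^2=\sum_\iota h_\iota^{-1/2}x_\iota^2 .$$

**Lemma 3.1.** *The matrices $B$ and $B^T$ have norm at most $C$ with respect to each of $|\cdot|_2$, $|\cdot|_r$ and $|\cdot|_*$. If $w\in H_0^1(\Omega)$ is supported in $D_\iota$ and $h_\iota\le C_0h_\lambda$, then*

$$|a(w,\varphi_\lambda)|\le CB_{\iota\lambda}\|\nabla w\|. \tag{3.2}$$

*Proof.* Consider the part of $B$ with $2^{-i-1}<h_\iota/h_\lambda\le2^{-i}$, where $i\ge-C$. Each row has at most $C$ nonzero entries. Each column has at most $C2^{i(d-1)}$ entries of the first kind and $C2^{id}$ of the second.

A matrix with entries bounded by $b$, and with at most $m_1$ of them per row and $m_2$ per column, has $\ell^t$ norm at most $b\,m_1^{1-1/t}m_2^{1/t}$. For $1\le t\le2$, this part and its transpose therefore have norm at most

$$C\,2^{-i(d/2-(d-1)/t)}.$$

The exponent in parentheses is $1/(2d)$ for $t=r$ and $1/2$ for $t=2$. The weight in $|\cdot|_*$ costs at most a further factor $C2^{i/4}$. Summation over $i$ proves the first assertion.

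For (3.2), note that $|\varphi_\lambda|+|\nabla\varphi_\lambda|\le Ch_\lambda^{-d/2}$ and $\|w\|\le Ch_\iota\|\nabla w\|$. The Cauchy–Schwarz inequality settles the first case. In the second case, integration by parts gives $a(w,\varphi_\lambda)=-(w,L\varphi_\lambda)$, which gains a factor $h_\iota\le Ch_\iota/h_\lambda$. □

**Lemma 3.2.** *There is a constant $m\ge1$ with the following property. Let $w\in H_0^1(\Omega)$, $b_\lambda=a(w,\varphi_\lambda)$ and $0<t\le1$. Then $J_e(\nabla\Pi w)\le x_e+x_e'$ for all $e\in\mathcal T$, where*

$$|x|_r\le Ct^{-m}|b|_r,\qquad|x|_*\le Ct^{-m}|b|_*,\qquad|x'|_2\le Ct\|w\|_a. \tag{3.3}$$

*Proof.* By (3.2), the matrix $M=(a(\varphi_\lambda,\varphi_{\lambda'}))$ is dominated entrywise by $C(B+B^T)$. It is thus bounded in all three norms. Its $\ell^2$ bound and (3.1) give

$$\sum_\lambda a(v,\varphi_\lambda)^2\simeq\|v\|_a^2,\qquad v\in V^h .$$

For a sufficiently small constant $\tau>0$, the Richardson iteration

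$$c^0=0,\qquad c^{k+1}=c^k+\tau(b-Mc^k),\qquad w_k=\sum_\lambda c^k_\lambda\varphi_\lambda$$

therefore satisfies $\|\Pi w-w_k\|_a\le\kappa_1^k\|w\|_a$ with a constant $\kappa_1\in(0,1)$. In each of the norms $|\cdot|_r$ and $|\cdot|_*$, induction gives $|c^k|\le C_1^k|b|$.

Put $x_e=J_e(\nabla w_k)$ and $x'_e=J_e(\nabla(\Pi w-w_k))$. Since $J_e(\nabla\varphi_\lambda)\le CB_{e\lambda}$, Lemma 3.1 gives $|x|\le CC_1^k|b|$ in both norms. By (2.3), $|x'|_2\le C\kappa_1^k\|w\|_a$. The smallest $k$ with $\kappa_1^k\le t$ yields (3.3). □

From now on, $s=1/(4m+4)$.

**Corollary 3.1.** *On every pair and for every $H>0$,*

$$\delta(\{e:h_e\le H\})\le CH^s\,\mathrm{err}. \tag{3.4}$$

*Proof.* By (2.6) we may assume $H\le1$. For $w=Sv$ we have $|b_\lambda|=|(v,\varphi_\lambda)|\le Ch_\lambda\|v\|_{D_\lambda}$, so $|b|_*\le C\|v\|$ by local finiteness. Lemma 3.2 with $t=H^s$ gives

$$\Big(\sum_{h_e\le H}J_e(\nabla S_hv)^2\Big)^{1/2}\le C(H^{1/4}t^{-m}+t)\|v\|\le CH^s\|v\|.$$

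By (2.9), this bounds the two jump terms of $\delta_e$ on $\mathcal T$. All other terms carry a factor $h_e$, by their definition or by (2.7). □

**Theorem 3.1.** *Let $\mathcal P_*$ be a pair with $n$ elements, and let $\sigma>0$ be an upper bound for its squared estimator. There is a set $\mathcal N$ of at most $Cn$ forest simplices, depending only on $\mathcal P_*$, with the following property. Every pair $\mathcal P$ whose estimator satisfies $\varepsilon:=\sigma/\eta^2\le1$ has a subset $\mathcal S$ such that*

$$\#\mathcal S\le C\varepsilon^sn,\qquad\eta\big(\mathcal P\setminus(\mathcal N\cup\mathcal S)\big)^2\le C\varepsilon^s\eta^2. \tag{3.5}$$

*Proof.* Let $\mathcal N$ consist of the elements of $\mathcal P_*$, their ancestors, and all forest simplices with $h_e>n^{-1/d}$. Then $\#\mathcal N\le Cn$. Every element of $\mathcal P\setminus\mathcal N$ descends from an element of $\mathcal P_*$. Hence (2.5) and Lemma 2.1 give

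$$\zeta(\mathcal P\setminus\mathcal N)^2\le C\sigma. \tag{3.6}$$

*Step 1: an inverse estimate by recovery* (cf. the inverse theorems of [3]). Let $w$ denote $\nabla y$, $\nabla p$ or $q$. Let $w_*$ be its piecewise constant approximation computed on $\mathcal P_*$, and let $W=R_hw_*$. Put $\rho=2d/(d+2)\ge1$, so that $1/\rho=1/2+1/d$. On an element of $\mathcal P_*$, scaling gives

$$\|\nabla W\|_{L^\rho(e)}=\|\nabla(W-w_*)\|_{L^\rho(e)}\le C\|W-w_*\|_e .$$

By Hölder's inequality for sums and Lemma 2.1,

$$\|\nabla W\|_{L^\rho(\Omega)}\le Cn^{1/d}\sigma^{1/2},\qquad\|w-W\|\le C\sigma^{1/2}. \tag{3.7}$$

The Sobolev–Poincaré inequality now gives $\inf_c\|w-c\|^2\le Cn^{2/d}\sigma$. Since $\nabla y$ and $\nabla p$ have mean zero, it follows that $\mathcal A\le Cn^{2/d}\sigma$ on *every* pair. On $\mathcal P$ we thus have $\mathrm{err}^2\le C\min(n^{2/d}\sigma,\eta^2)$, and (3.4) implies

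$$\delta(\{e:h_e\le Cn^{-1/d}\})^2\le Cn^{-2s/d}(n^{2/d}\sigma)^s\eta^{2-2s}=C\varepsilon^s\eta^2. \tag{3.8}$$

*Step 2: local approximation errors.* On the mesh of $\mathcal P$ that belongs to $w$, put $o_e=\inf_c\|w-c\|_{\omega_e}$. Comparing $w$ with its approximation computed on $\mathcal P$ and using (2.3), we find $|o|_2\le C\eta$.

The Sobolev–Poincaré inequality holds on $\omega_e$ with a uniform constant. Indeed, it is scale invariant, it holds on each simplex with the mean over any face, and the patch is connected through faces. Hence

$$o_e\le C\|\nabla W\|_{L^\rho(\omega_e)}+\|w-W\|_{\omega_e}.$$

Let $o'_e$ be the minimum of $o_e$ and the first term on the right, and let $o''=o-o'$. By (3.7), $|o''|_2\le C\sigma^{1/2}$ and $|o'|_\rho\le Cn^{1/d}\sigma^{1/2}$. Since $1/r$ is the midpoint of $1/\rho$ and $1/2$,

$$|o'|_r\le|o'|_\rho^{1/2}|o'|_2^{1/2}\le Cn^{1/(2d)}\varepsilon^{1/4}\eta. \tag{3.9}$$

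*Step 3: the jumps.* We claim that for $0<t\le1$ there are vectors $x,x'$ with $\xi_e\le x_e+x'_e$ on $\mathcal P$ and

$$|x|_r\le Ct^{-m}n^{1/(2d)}\varepsilon^{1/4}\eta,\qquad|x'|_2\le C(t+\varepsilon^{1/2})\eta. \tag{3.10}$$

On $\mathcal T_U$ this follows from $J_e(\pi^cq)\le Co_e$.

On $\mathcal T$ we treat $y$; the argument for $p$ is identical. Let $I$ be the Scott–Zhang operator [23], so that $\Pi y=Iy+\Pi(y-Iy)$. This operator is locally stable, preserves zero boundary values and reproduces affine functions locally. Hence $J_e(\nabla Iy)\le Co_e$.

For each vertex $z$ of $\mathcal T$, including boundary vertices, choose an element $e(z)\ni z$. Let $\phi_z$ be the hat function at $z$, and put $v_z=\phi_z(y-Iy)\in H^1_0(\Omega)$. The same properties give $\|\nabla v_z\|\le Co_{e(z)}$. Split $v_z=v'_z+v''_z$ into scalar multiples in the proportion $o'_{e(z)}:o''_{e(z)}$, and put $v'=\sum_zv_z'$ and $v''=\sum_zv_z''$. Then

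$$y-Iy=v'+v'',\qquad\|v'\|_a\le C\eta,\qquad\|v''\|_a\le C\sigma^{1/2}.$$

Lemma 3.1, applied to the vertex stars, gives $|(a(v',\varphi_\lambda))_\lambda|_r\le C|o'|_r$. We apply Lemma 3.2 to $v'$ and (2.3) to $\nabla\Pi v''$. With (3.9), this proves (3.10).

*Step 4: removing the largest entries.* Let $\mathcal S_0$ index the $k=\lfloor\varepsilon^{1/4}n\rfloor$ largest entries of $x$, or all of them if there are fewer. The other entries are at most $(k+1)^{-1/r}|x|_r$. Since $1/r-1/2=1/(2d)$, their $\ell^2$ norm is at most

$$(k+1)^{-1/(2d)}|x|_r\le Ct^{-m}\varepsilon^{1/8}\eta .$$

The choice $t=\varepsilon^{s/2}$ gives

$$\xi(\mathcal P\setminus\mathcal S_0)^2\le C\varepsilon^s\eta^2. \tag{3.11}$$

Let $\mathcal S$ consist of the elements whose patch contains a member of $\mathcal S_0$. Then $\#\mathcal S\le Ck\le C\varepsilon^sn$. Sum the last inequality of (2.6) over $\mathcal P\setminus(\mathcal N\cup\mathcal S)$. The patches involved avoid $\mathcal S_0$ and consist of elements of size at most $Cn^{-1/d}$. So (3.6), (3.8) and (3.11) give (3.5). □

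## 4. Instance Optimality by Mean-Value Marking

We first show that a step reduces the error when little of the estimator is left unmarked. The refinement part of the proof is the contraction argument of [7], applied to the projections of the exact solution.

**Lemma 4.1.** *There are constants $\beta,\varepsilon_0,h_0,\kappa\in(0,1)$ such that $\Gamma=\mathcal A+\beta\bar\eta^2$ has the following properties. Let $\mathcal P^+$ arise from $\mathcal P$ by Steps 3 and 4 of Algorithm 2.1, with an arbitrary marked set $\mathcal M$. Then $\Gamma(\mathcal P^+)\le C\Gamma(\mathcal P)$, and the same bound holds for any refinement of $\mathcal P$. If*

$$\eta(\mathcal P\setminus\mathcal M)^2\le\varepsilon_0\eta^2\qquad\text{and}\qquad h_e\le h_0\ \text{ for all }e\in\mathcal M, \tag{4.1}$$

*then $\Gamma(\mathcal P^+)\le\kappa\Gamma(\mathcal P)$.*

*Proof.* Let $\mathcal C\subset\mathcal P$ be the set of merged elements. Superscripts $-$ and $+$ refer to the coarsened pair and to $\mathcal P^+$.

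*Step 1: coarsening.* The function $\Pi y$ differs from its nodal interpolant on $\mathcal T^-$ only on the restored parents. On each of them the difference is controlled by the gradient jump between the two children. The same holds for $\pi^cq$ and its coarse mean. Hence

$$\|\Pi y-\Pi^-y\|_a^2+\|\Pi p-\Pi^-p\|_a^2+\|\pi^cq-(\pi^c)^-q\|^2=\mathcal A^--\mathcal A\le C\bar\eta(\mathcal C)^2. \tag{4.2}$$

By (2.3), it follows that

$$|\bar\eta^-(\mathcal X)-\bar\eta(\mathcal X)|\le C\bar\eta(\mathcal C)\quad\text{for }\mathcal X\subset\mathcal P\cap\mathcal P^-,\qquad\xi^-(\mathcal P^-\setminus\mathcal P)\le C\bar\eta(\mathcal C). \tag{4.3}$$

For a restored parent $e=e_1\cup e_2$, all terms of $\zeta_e^2$ other than $\mu_e^2$ grow by the factor $2^{2/d}$. Since $\nu<1/2$, the fractional Hardy inequality [16, Section 1.4.4] on $e_1$ and $e_2$ gives

$$\mu_e\le C\big(\mu_{e_1}+\mu_{e_2}+h_e^{d/2}\big|\pi^cu_0|_{e_1}-\pi^cu_0|_{e_2}\big|\big).$$

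As $u_0=q+p$, the last term is at most $C(\xi_{e_1}+h_e\|\nabla p\|_e)$. Thus

$$\bar\eta^-(\mathcal P^-\setminus\mathcal P)\le C\bar\eta(\mathcal C). \tag{4.4}$$

For every $\beta\le1$, (4.2)–(4.4) and Lemma 2.1 imply

$$\Gamma^-\le\Gamma+C\,\eta\,\bar\eta(\mathcal C). \tag{4.5}$$

*Step 2: consequences of (4.1).* Each interior face either belongs to a marked element or lies between two unmarked ones. So (2.4) gives

$$c\eta^2\le\tilde\eta^2\le C\tilde\eta(\mathcal M)^2+C\varepsilon_0\eta^2 .$$

All interior faces of elements of $\mathcal C$ are of the second kind, whence $\tilde\eta(\mathcal C)^2\le C\varepsilon_0\eta^2$. The elements of $\mathcal M\cup\mathcal C$ have size at most $h_0$. For small $\varepsilon_0$ and $h_0$, (2.6) and (3.4) therefore yield

$$\bar\eta(\mathcal M)\ge c\eta,\qquad\bar\eta(\mathcal C)\le C(\varepsilon_0^{1/2}+h_0^s)\eta. \tag{4.6}$$

By (4.2)–(4.4), there is a constant $c_1>0$ such that, for all sufficiently small $\varepsilon_0$ and $h_0$,

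$$\bar\eta^-(\mathcal M)^2\ge c_1\big(\mathcal A^-+(\bar\eta^-)^2\big). \tag{4.7}$$

*Step 3: refinement.* For a fixed piecewise constant function, bisecting $e$ reduces $J_e^2$ by the factor $2^{-1/d}$. With (2.3), (2.5) and orthogonality, we obtain

$$\bar\eta^+\le\big((\bar\eta^-)^2-c_2\bar\eta^-(\mathcal M)^2\big)^{1/2}+C(\mathcal A^--\mathcal A^+)^{1/2}. \tag{4.8}$$

This inequality does not use (4.1), and with $\mathcal M=\emptyset$ it holds for any refinement. Together with (4.5), it gives the unconditional bounds.

Under (4.1), Young's inequality and (4.7) turn (4.8) into

$$(\bar\eta^+)^2\le(\bar\eta^-)^2-\tfrac12c_1c_2\big(\mathcal A^-+(\bar\eta^-)^2\big)+C_2(\mathcal A^--\mathcal A^+),$$

with $C_2>1$ independent of $\varepsilon_0$ and $h_0$. For $\beta=1/C_2$ we get $\Gamma^+\le(1-\beta c_1c_2/2)\Gamma^-$. By (4.5) and (4.6),

$$\Gamma^-\le\big(1+C(\varepsilon_0^{1/2}+h_0^s)\big)\Gamma .$$

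A further decrease of $\varepsilon_0$ and $h_0$ completes the proof. □

The second condition in (4.1) fails in at most $C$ steps of the entire run. Indeed, there are at most $Ch_0^{-d}$ forest simplices with $h_e>h_0$, and once bisected they are never restored. This is why no fine initial mesh is needed. By Lemmas 2.1 and 4.1,

$$\eta_\ell^2\le C\kappa^{\ell-k}\eta_k^2\quad\text{if the first condition in (4.1) holds in steps }k,\dots,\ell-1. \tag{4.9}$$

**Lemma 4.2.** *For $k\le\ell$,*

$$N_\ell\le C\Big(N_k+\#\bigcup_{k\le i<\ell}\mathcal M_i\Big). \tag{4.10}$$

*In particular, $N_{k+1}\le CN_k$.*

*Proof.* The pair $\mathcal P_k$ can be reached from $\mathcal P_\circ$ with at most $N_k$ markings, by repeatedly marking an element that is bisected in $\mathcal P_k$. Continue this sequence by

$$\hat{\mathcal P}_k=\mathcal P_k,\qquad\hat{\mathcal P}_{i+1}=\operatorname{ref}(\hat{\mathcal P}_i,\mathcal M_i\cap\hat{\mathcal P}_i).$$

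By (M2) and induction, $\hat{\mathcal P}_i$ refines $\mathcal P_i$. The sets $\mathcal M_i\cap\hat{\mathcal P}_i$ are disjoint, so (M3) gives (4.10). □

We can now prove the main result. Write $E_\ell=E(\mathcal P_\ell)$.

**Theorem 4.1.** *For each $\theta\in(0,1]$ there is a constant $C_\theta$ with the following property. Run Algorithm 2.1 from $\mathcal P_0=\mathcal P_\circ$, with any choices permitted in Step 3. Then, for every $\ell$,*

$$E_\ell\le C_\theta\,E(\mathcal P_*)\qquad\text{for every pair }\mathcal P_*\text{ with }N(\mathcal P_*)\le N_\ell/C_\theta. \tag{4.11}$$

*For an arbitrary starting pair, (4.11) holds with the additional term $C\kappa^\ell E_0$ on the right.*

*Proof.* Let $n=N(\mathcal P_*)$, and let $\sigma$ be any number larger than the squared estimator on $\mathcal P_*$. Take $\mathcal N$ from Theorem 3.1 and put $\varepsilon^{(i)}=\sigma/\eta_i^2$. For a constant $\Lambda>1$ fixed below, call the index $i$ *poor* if

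$$N_i\ge\Lambda n\qquad\text{and}\qquad\eta_i^2\ge\Lambda\sigma .$$

We shall have $C_\theta\ge\Lambda$. If $\ell$ is not poor, then $\eta_\ell^2<\Lambda\sigma$, which is the desired bound. Otherwise let $k$ be the smallest index such that $k,\dots,\ell$ are all poor.

*Step 1: the error decays along poor indices.* Let $k\le i\le\ell$. Every unmarked element has $\eta_e^2<\eta_i^2/N_i$. By Theorem 3.1,

$$\eta(\mathcal P_i\setminus\mathcal M_i)^2\le C\Big(\frac n{N_i}+(\varepsilon^{(i)})^s\Big)\eta_i^2\le C\Lambda^{-s}\eta_i^2 .$$

For large $\Lambda$ this is the first condition in (4.1). Hence (4.9) gives

$$\eta_\ell^2\le C\kappa^{\ell-i}\eta_i^2,\qquad\varepsilon^{(i)}\le C\kappa^{\ell-i}/\Lambda. \tag{4.12}$$

*Step 2: the mesh grows only by a bounded factor.* Every marked element has $\eta_e^2\ge\theta\eta_i^2/N_i$. By Theorem 3.1,

$$\#(\mathcal M_i\setminus\mathcal N)\le C(\varepsilon^{(i)})^s\big(n+\theta^{-1}N_i\big)\le C\theta^{-1}(\varepsilon^{(i)})^sN_i .$$

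Let $\bar N=\max_{k\le i\le\ell}N_i$. We sum over $i$ using (4.12), and note that each member of $\mathcal N$ counts only once in (4.10). This gives

$$\bar N\le C\big(N_k+n+\theta^{-1}\Lambda^{-s}\bar N\big).$$

Fix $\Lambda=\Lambda(\theta)$ so large that Step 1 applies and the last term can be absorbed. Then

$$N_\ell\le C(N_k+n). \tag{4.13}$$

*Step 3: conclusion.* Suppose that $k\ge1$, so that $k-1$ is not poor. If $N_{k-1}<\Lambda n$, then Lemma 4.2 and (4.13) give $N_\ell\le C\Lambda n$, which is excluded by taking $C_\theta>C\Lambda$. Therefore $\eta_{k-1}^2<\Lambda\sigma$. By (4.12) and Lemma 4.1,

$$\eta_\ell^2\le C\eta_k^2\le C\eta_{k-1}^2\le C\Lambda\sigma .$$

If $k=0$, then (4.12) gives $\eta_\ell^2\le C\kappa^\ell\eta_0^2$. This case cannot occur for $\mathcal P_0=\mathcal P_\circ$, since then $N_0\le n$.

Letting $\sigma$ decrease to the squared estimator on $\mathcal P_*$ and applying Lemma 2.1 completes the proof. □

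Optimal rates follow. For $\gamma>0$, let $K_\gamma\in[0,\infty]$ be the smallest number such that

$$\min_{N(\mathcal P)\le n}E(\mathcal P)\le K_\gamma n^{-\gamma}\qquad\text{for all real }n\ge N(\mathcal P_\circ).$$

**Corollary 4.1.** *Let $\theta\in(0,1]$ and $\mathcal P_0=\mathcal P_\circ$. Then, for all $\gamma>0$ and all $\ell$,*

$$E_\ell\le C_{\theta,\gamma}K_\gamma N_\ell^{-\gamma}. \tag{4.14}$$

*Without coarsening, either the algorithm stops with $E_\ell=0$, or $E_\ell\to0$.*

*Proof.* If $N_\ell\ge C_\theta N_0$, apply (4.11) to a best pair with at most $N_\ell/C_\theta$ elements. Otherwise use $E_\ell\le CE_0\le CK_\gamma N_0^{-\gamma}$, which follows from Lemmas 2.1 and 4.1.

Without coarsening, $N_\ell\to\infty$ unless the algorithm stops, because $\mathcal M_\ell$ is never empty. Lemma 4.1 with $\mathcal M=\mathcal P$ shows that $E$ tends to zero under uniform refinement. Hence (4.11) gives $E_\ell\to0$. □

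Under an additional condition on $\theta$, the cumulative size of all meshes is optimal as well.

**Theorem 4.2.** *Let $\mathcal P_0=\mathcal P_\circ$. Suppose that either $\theta\le\varepsilon_0$, or $\theta<1$ and there is no coarsening. Then there are constants $C_\theta'$ and $\kappa_\theta<1$ such that $E_\ell\le C'_\theta\kappa_\theta^{\ell-k}E_k$ for all $k\le\ell$. Moreover, as long as $E_\ell>0$,*

$$\sum_{k=0}^\ell N_k\le C_{\theta,\gamma}\,(K_\gamma/E_\ell)^{1/\gamma}. \tag{4.15}$$

*Proof.* The unmarked elements carry at most $\theta\eta^2$. For $\theta\le\varepsilon_0$, linear convergence therefore follows from (4.9).

In the second case we use a modified mesh size, as is done for averaging indicators in [6]. We have $\eta(\mathcal M)^2\ge(1-\theta)\eta^2$. Let $\mathcal M^*$ consist of all elements in the patches of marked elements. If every marked element is smaller than a suitable $h_1(\theta)$, then (2.6) and (3.4) give

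$$\zeta(\mathcal M)^2+\xi(\mathcal M^*)^2\ge c(1-\theta)\eta^2. \tag{4.16}$$

This size condition fails in at most $Ch_1(\theta)^{-d}$ steps.

For a forest simplex $e$, let $\mathcal L(e)$ be the set of simplices that lie in the patch of $e$ in at least one admissible mesh containing $e$. Then $\#\mathcal L(e)\le C_3$. With $c_3=(2^{1/(2d)}-1)/C_3$, define on the current mesh

$$\chi_e=1+c_3\,\#\{e'\in\mathcal L(e):\ e'\text{ has not yet been bisected}\}\in[1,2^{1/(2d)}].$$

When an element is bisected, $\chi_eh_e$ on each new element is at most $2^{-1/(2d)}$ times its previous value. On a surviving element, $\chi_e$ does not increase, and it drops by at least $c_3$ if $e\in\mathcal M^*$.

Consequently (4.8) holds with $\chi_e\xi_e^2$ in place of $\xi_e^2$, and with a multiple of the left side of (4.16) as the subtracted term. As in Lemma 4.1, a quantity equivalent to $\eta^2$ contracts in all but boundedly many steps, and it grows by a bounded factor in the others. This proves linear convergence.

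Finally, (4.14) gives $N_k\le C_{\theta,\gamma}(K_\gamma/E_k)^{1/\gamma}$. Summing the resulting geometric series yields (4.15). □

**Corollary 4.2.** *Consider the boundary value problem (1.2) with $u=0$, on a single mesh, with the indicators*

$$\eta_e^2=\|G_hy_h-\nabla y_h\|_e^2+h_e^2\|f+Ly_h\|_e^2 ,$$

*and with $E$ reduced to the terms belonging to $y$. Then Theorems 4.1 and 4.2 and Corollary 4.1 remain valid.*

*Proof.* Delete $p$, $u$, $q$ and $\mathcal T_U$ from all definitions and proofs. Here $y_h=\Pi y$, so $\mathrm{err}^2=\mathcal A$, and $\mathrm{err}\le C\eta$ is the residual upper bound. The remaining steps are unchanged. □

## 5. An Example

In this section we show that the mean is, in order of magnitude, the lowest threshold for which Theorem 4.1 can hold.

**Theorem 5.1.** *Let $\theta(N)\in(0,1]$ tend to zero as $N\to\infty$. In the setting of Corollary 4.2 with $A=I$ and $a_0=0$, run Algorithm 2.1 from $\mathcal T_\circ$ without coarsening, using the threshold $\theta(N_\ell)\eta_\ell^2/N_\ell$. Then there is no constant for which (4.11) holds for all $f\in L^2(\Omega)$.*

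*Proof.* Let $M_k=2^k\#\mathcal T_\circ$ be the number of simplices of generation $k$. Fix an integer $b\ge1$ and a number $\varrho\in(0,1)$. Choose $k$ so that $\theta(N)\le\varrho$ for $N\ge M_k$, and let $\ell\ge k+b$.

For each simplex $e$ of generation $k$ we prescribe $\|f\|_e^2=h_e^{-2}$. The fraction $\varrho$ of this amount is divided equally among its descendants of generation $2\ell$, and the rest is added to one distinguished descendant. On each simplex of generation $2\ell$, we choose $f$ with the prescribed norm and orthogonal to all affine functions. On every admissible mesh with generations at most $2\ell$, we then have $y_h=0$ and $\eta_e=h_e\|f\|_e$.

On the uniform mesh of generation $i\le k$, all indicators are equal. For $k\le i\le\ell$, each squared indicator is at least $\varrho$ times the mean. So all elements are marked in the first $\ell$ steps, and

$$N_\ell=M_\ell,\qquad\eta_\ell^2=M_k\,2^{-2(\ell-k)/d}.$$

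For comparison, refine the uniform mesh of generation $\ell-b$ until all $M_k$ distinguished simplices are elements. By (M1) and (M2), no generation exceeds $2\ell$. By (M3) and direct computation, the resulting mesh $\mathcal T_*$ and its estimator $\eta_*$ satisfy

$$\frac{\#\mathcal T_*}{N_\ell}\le C\big(2^{-b}+\ell\,2^{k-\ell}\big),\qquad\frac{\eta_*^2}{\eta_\ell^2}\le\varrho\,2^{2b/d}+2^{-2\ell/d}.$$

Both ratios become arbitrarily small if we take first $b$ large, then $\varrho$ small, and then $\ell$ large. Since $E\simeq\eta^2$, this contradicts (4.11). □

## 6. Conclusions and Discussions

For problem (1.1)–(1.2) under the assumptions of Section 1, refining every element at or above the average yields meshes that are near-best for their size in the total error. This holds on separate state and control meshes, and with the coarsening permitted in Algorithm 2.1. Already for the Poisson equation, no threshold of lower order has this property.

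Several questions remain open.

- For $\theta=1$ we have bounded the size of each mesh, but we have no optimal bound on the number of steps.
- With coarsening and $\theta>\varepsilon_0$, our results do not exclude that $N_\ell$ stays bounded.
- Our error includes the multiplier, so the control mesh may also be refined in the active set. We have not treated the control error alone.
- Strong convexity of $j$ is assumed here, as in the analysis of [9]. The quartic costs in the experiments of that paper are not covered.
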